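# Consistent Query Answering for Primary Keys in Order-Free Datalog: Strata and Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds however one keeps a single tuple from each group of tuples sharing a primary key. Koutris and Wijsen proved that, for self-join-free conjunctive queries, this problem is coNP-complete if the attack graph has a strong cycle, and is otherwise expressible in symmetric stratified Datalog with a $\min$ operator. Their programs gain strata and arity as the query grows. We show how much of this growth is unavoidable in stratified Datalog without an order, and hence without $\min$.

For every self-join-free Boolean conjunctive query without strong cycles, we determine the exact number of strata needed. It is $2d+1$, $2d+2$ or $2d+3$, where $d$ is the largest number of strong attacks on a path of the attack graph, and a syntactic test tells which. The lower bound holds against all order-free stratified programs, and a symmetric program attains it. For acyclic attack graphs, the same number is the exact level of $\mathsf{CERTAINTY}(q)$ in the order-free first-order alternation hierarchy. With a strong cycle, no order-free stratified program exists. Finally, arity linear in the query size suffices, and it is necessary for a family of queries over relations of arity at most three. No result uses a complexity assumption.

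## 1 Motivation

A *repair* of a database that violates its primary keys keeps one tuple for each primary-key value of each relation. Consistent query answering is the problem $\mathsf{CERTAINTY}(q)$ of deciding whether all repairs satisfy a fixed Boolean query $q$. We consider the class $\mathsf{sjfBCQ}$ of self-join-free Boolean conjunctive queries.

The complexity of the problem is governed by the *attack graph* of $q$, whose edges are either weak or strong. If some cycle contains a strong attack, the problem is coNP-complete [14]. Otherwise, Koutris and Wijsen [15, 16] express it in symmetric stratified Datalog with an operator $\min$, which places it in logspace.

The logspace bound is tight, but this does not tell us whether the programs can be simplified. The construction in [15] eliminates one atom or one cycle at a time, and each step adds layers of negation. For a cycle of $k$ binary atoms, it also uses a recursive predicate of arity $2k^2$. Both quantities matter to a Datalog engine: strata are evaluated one after another, and arity bounds the size of the recursive views. We ask how far each can be reduced.

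**Definition 1.** A *consistent rewriting* for $q$ is a stratified Datalog program that accepts exactly the databases all of whose repairs satisfy $q$. Programs may use equality, but no order or other built-in predicate.

**Theorem 1.** *Let $q\in\mathsf{sjfBCQ}$. If the attack graph of $q$ has a strong cycle, then $q$ has no consistent rewriting. Otherwise, let $d$ be the largest number of strong attacks on a path of the attack graph. The least number of strata in a consistent rewriting for $q$ is $2d+1$, $2d+2$ or $2d+3$. It can be computed from $q$ in polynomial time, and it is attained by a symmetric program.*

The tractable side of the dichotomy thus splits into an infinite strict hierarchy, with the hard side above all its levels. Along a path, each strong attack costs two strata, while weak attacks add at most two in total. Nonlinear recursion never saves a stratum, and for first-order rewritable queries no kind of recursion does. For the foreign-to-primary key joins studied in [15], three strata always suffice.

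Our second result concerns arity. The programs behind Theorem 1 have arity linear in the size of the query. One might hope for a bound that depends only on the arity of the schema, since the recursion explores a graph of primary-key values. There is no such bound.

**Theorem 2.** *For every $m\ge1$ there is a query $q_m\in\mathsf{sjfBCQ}$ without strong attack cycles, with $3m$ atoms of arity at most $3$, such that every consistent rewriting for $q_m$ has a recursive predicate of arity greater than $m$.*

Both theorems concern order-free programs. For Theorem 1 this restriction is necessary. Applying $\min$ to two-element sets defines a linear order, and negation then defines its successor relation and endpoints. Given these, one further stratum expresses any polynomial-time query [1, Section 17.4]. With $\min$, a fixed number of strata therefore suffices, by machine simulation. Our upper bounds do not use $\min$.

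**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the exact form of Theorem 1 and outlines its proof. Sections 5 and 6 establish the lower bound, and Sections 7 and 8 the upper bound. Section 9 proves Theorem 2. Several proofs are deferred to the appendix.

## 2 Related Work

Consistent query answering is due to Arenas, Bertossi and Chomicki [2]. Its classification under primary keys began with Fuxman and Miller [9]. Wijsen [17] introduced attack graphs, and Koutris and Wijsen [14, 15, 16] settled the data complexity for $\mathsf{sjfBCQ}$.

Decan, Pijcke and Wijsen [6] give syntactic simplifications that reduce quantifier nesting and alternation in first-order rewritings. Hannula [12] proves parameterized hardness results for unary keys and acyclic attack graphs, and reads them as evidence that query-dependent alternation is inherent. Corollary 1 and Example 1 below confirm this unconditionally for order-free rewritings, with the exact value for each query. We know of no earlier lower bounds on strata or recursion arity that grow with the query in this setting.

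Figueira, Padmanabha, Segoufin and Sirangelo [8] solve all tractable cases in $\mathsf{sjfBCQ}$ by one fixpoint algorithm, and prove that this algorithm fails in the other cases. Their fixpoint recurses through a universal quantifier, so it is not a stratified Datalog program. We borrow their idea of exchanging facts in a repair with the fewest solutions. Lemmas 1 and 2 and the exchange argument in Appendix C adapt arguments from [14], and we reprove them in the form needed. Symmetric Datalog was introduced in [7].

The logical hierarchies themselves are known to be strict. Quantifier alternation is treated by Chandra and Harel [4], and stratified negation by Dahlhaus [5], Kolaitis [13], and Grädel and McColm [10]. Section 5 is a version of the game-tree method of [4, 5, 13]. Our contribution is to locate every $\mathsf{CERTAINTY}(q)$ with $q\in\mathsf{sjfBCQ}$ in the hierarchy. Grohe [11] proved that the arity hierarchies of Datalog and fixpoint logics are strict. Section 9 uses a movable twist, an idea found in his work and in that of Cai, Fürer and Immerman [3].

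## 3 Preliminaries

**Databases and repairs.** Each relation name has an arity and a primary key, whose positions we underline. As in [15], it also has a *mode*, $\mathsf c$ (consistent) or $\mathsf i$ (possibly inconsistent). The default is $\mathsf i$. For an atom $F$, $\mathsf{vars}(F)$ is its set of variables, and $\mathsf{key}(F)$ is the set of variables in its primary key.

A *fact* is an atom without variables. Two facts are *key-equal* if they have the same relation name and primary-key value. A set of facts is *consistent* if it has no two distinct key-equal facts. A *database* is a finite set of facts whose relations of mode $\mathsf c$ are consistent. Its *blocks* are the classes of key-equal facts. A *repair* contains exactly one fact from each block.

**Queries.** A query $q\in\mathsf{sjfBCQ}$ is a nonempty finite set of atoms with distinct relation names. Constants and repeated variables are allowed. Its size $\|q\|$ is the sum of the arities of its atoms. An *embedding* in a set $\mathbf r$ of facts is a valuation $\theta$ of $\mathsf{vars}(q)$ with $\theta(q)\subseteq\mathbf r$. The query is *certain* in a database if every repair has an embedding.

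**Attack graph.** For $p\subseteq q$, the *closure* of a set $Z$ of variables under $p$ is obtained by repeatedly adding $\mathsf{vars}(G)$ for atoms $G\in p$ whose key variables are already present. Two valuations that agree on $Z$ and map $p$ into the same consistent set agree on this closure.

Let $F^*$ be the closure of $\mathsf{key}(F)$ under $q$. Let $F^+$ be its closure under $q\setminus\{F\}$ if $F$ has mode $\mathsf i$, and let $F^+=F^*$ otherwise. The set $\mathsf{att}(F)$ of variables *attacked* by $F$ is the least set such that

- $\mathsf{vars}(F)\setminus F^+\subseteq\mathsf{att}(F)$, and
- if $G\in q$ and $\mathsf{vars}(G)$ meets $\mathsf{att}(F)$, then $\mathsf{vars}(G)\setminus F^+\subseteq\mathsf{att}(F)$.

It is empty if $F$ has mode $\mathsf c$. We put $\mathsf{satt}(F)=\mathsf{att}(F)\setminus F^*$, which is disjoint from $\mathsf{vars}(F)$.

An atom $F$ *attacks* an atom $G\ne F$ if $\mathsf{vars}(G)$ meets $\mathsf{att}(F)$. The attack is *weak* if $\mathsf{key}(G)\subseteq F^*$, and *strong* otherwise. The attacks form the *attack graph*. A cycle in it is *strong* if it contains a strong attack.

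**Lemma 1.** *Let $F,G$ be distinct atoms of $q$.*

*(a) If $F$ attacks $G$, then $\mathsf{vars}(G)\subseteq\mathsf{att}(F)\cup F^+$ and $\mathsf{key}(G)$ meets $\mathsf{att}(F)$.*

*(b) The following are equivalent: $F$ strongly attacks $G$; $\mathsf{vars}(G)$ meets $\mathsf{satt}(F)$; $\mathsf{key}(G)$ meets $\mathsf{satt}(F)$.*

*(c) Suppose that $F$ attacks $G$ and $G$ does not attack $F$. Then $\mathsf{att}(G)\subseteq\mathsf{att}(F)$. If the attack is strong, then $\mathsf{att}(G)\subseteq\mathsf{satt}(F)$, and $F$ strongly attacks every atom attacked by $G$.*

**Stratified Datalog.** A program is a sequence of sets of rules, called *strata*. Each derived predicate is defined in one stratum. A rule body may contain constants, equalities and disequalities. It may use database relations and predicates of earlier strata, possibly negated, and predicates of its own stratum, unnegated. Rules are *safe*: every variable occurs in an unnegated relational atom of the body. A program *accepts* if it derives a designated nullary goal.

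A predicate is *recursive* if it lies on a cycle of the predicate dependency graph. A program is *symmetric* if each rule body has at most one atom from the rule's own stratum, and for each rule $L\leftarrow L',\varphi$ with such an atom $L'$, the rule $L'\leftarrow L,\varphi$ is also present.

**Alternation.** $\Sigma_0$ is the class of quantifier-free formulas. $\Sigma_{s+1}$ is obtained from $\Sigma_s$-formulas and their negations by $\wedge$, $\vee$ and $\exists$. Quantifiers range over the constants of the database and the formula. For $s\ge1$, the usual translations show that $\Sigma_s$-sentences have the same expressive power as nonrecursive programs with $s$ strata.

## 4 The Main Theorem and an Outline of its Proof

**Definition 2.** Let $q\in\mathsf{sjfBCQ}$ have no strong cycle. The *depth* of $F\in q$ is the largest number of strong attacks on a walk of the attack graph that ends in $F$. The *type* of $F$ is

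- $3$, if $\mathsf{att}(F)\not\subseteq\mathsf{vars}(F)$;
- otherwise $2$, if $F$ has mode $\mathsf i$ and some non-key position of $F$ holds a constant or a variable that occurs more than once in $q$;
- otherwise $1$.

We define
$$\sigma(q)=\max_{F\in q}\bigl(2\cdot\mathsf{depth}(F)+\mathsf{type}(F)\bigr).$$

Closed walks contain no strong attack, so depths are longest-path values in the acyclic graph of strong components. Hence $\sigma(q)$ is computable in polynomial time, and the next theorem implies Theorem 1.

**Theorem 3 (Main Theorem).** *Let $q\in\mathsf{sjfBCQ}$.*

1. *If the attack graph has a strong cycle, then $q$ has no consistent rewriting.*
2. *If it has no strong cycle, then every consistent rewriting for $q$ has at least $\sigma(q)$ strata.*
3. *If it has no strong cycle, then $q$ has a symmetric consistent rewriting with $\sigma(q)$ strata whose predicates have arity at most $3\|q\|$. If the attack graph is acyclic, this rewriting can be chosen nonrecursive.*

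**Example 1.** Let $C_k=\{R_1(\underline{x_1},x_2),\dots,R_k(\underline{x_k},x_1)\}$. All attacks are weak, and $R_i$ attacks every variable except $x_i$. Hence $\sigma(C_2)=2$, and $\sigma(C_k)=3$ for all $k\ge3$.

Next, for $n\ge2$, consider
$$\{R_i(\underline{x_i},y_i)\mid 1\le i\le n\}\cup\{S_i(\underline{x_{i+1}},y_i),\ T_i(\underline{x_{i+1}},y_i)\mid 1\le i<n\}.$$
The attack graph is acyclic. The atom $R_i$ has depth $i-1$, while $S_i$ and $T_i$ have depth $i$ and type $2$. So $\sigma=2n$. Giving $S_i$ and $T_i$ mode $\mathsf c$ yields $\sigma=2n-1$. Since $\sigma(\{R(\underline x,y)\})=1$, every level occurs already for binary relations with unary keys.

For the lower bound, think of a game between a player who builds a repair and a player who builds an embedding. If $F$ strongly attacks $G$, the second player can pick a $G$-block in response to the $F$-fact picked by the first. A chain of strong attacks thus allows several rounds. We store a game tree in the database by assigning each variable to a level of the tree.

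For the upper bound, we treat all atoms of depth $0$ together, however many cycles they form. We build an undirected graph whose vertices are embeddings restricted to these atoms. The query turns out to be certain exactly when some connected component has no *bad* vertex. Badness is tested by undirected reachability and one negated call to the rest of the query. Each depth therefore costs two strata.

Both directions use the following normal form for walks.

**Lemma 2.** *(a) If there is no strong cycle and $\mathsf{depth}(F)=d$, then there are atoms $F_0,\dots,F_d=F$ such that each $F_i$ with $i<d$ strongly attacks $F_{i+1}$.*

*(b) If there is a strong cycle, then there are atoms $F,G$ such that $F$ strongly attacks $G$ and $G$ attacks $F$.*

## 5 Game Trees

Let $\mathbb T$ be the rooted tree in which every node has countably infinitely many children. The root has *level* $0$, and $t[j]$ is the node of level $j$ on the branch to $t$. A node is *even* or *odd* according to its level.

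A *tree* is a finite subtree of $\mathbb T$ containing the root. In a tree, an even node is *true* if all its children are true, and an odd node is *true* if some child is true. Other nodes are *false*. So even leaves are true and odd leaves are false. A tree has the truth value of its root.

An *$h$-tree* is a tree of height at most $h$ in which every node of level at most $h-2$ has a child, and every node of level $h-1$ has at most one child.

A *node constant* is a tuple made of symbols and at most three nodes of $\mathbb T$, which it *mentions*. We take node constants to be distinct from the constants of the query and program under consideration.

**Definition 3.** For a set $D$ of facts and a tree $T$, let $D[T]$ consist of the facts of $D$ that mention no node outside $T$. We call $D$ an *encoding* if it is invariant under the automorphisms of $\mathbb T$ and every $D[T]$ is finite.

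**Lemma 3.** *Let $D$ be an encoding, let $h\ge1$, and let $\Pi$ be a program with at most $h$ strata. There are a true $h$-tree $P$ and a false $h$-tree $Q$ such that if $\Pi$ accepts $D[P]$, then it accepts $D[Q]$.*

*Proof.* Let $k\ge1$ bound the number of nodes mentioned by a ground instance of a rule. A *$T$-fact* is a stored or derived fact that mentions no node outside $T$.

For trees $T\subseteq T'$, write $T\preceq_jT'$ if the first $j$ strata derive the same $T$-facts from $D[T]$ and $D[T']$. The stored $T$-facts always coincide, and $T\preceq_0T'$ always holds. By safety, a derivation from $D[T]$ tests only $T$-facts. Hence:

$(*)$ If $T\preceq_jT'$, then whatever the first $j+1$ strata derive from $D[T]$, they derive from $D[T']$.

*Claim A. Suppose that $T'$ arises from $T$ by giving a node a new child, whose subtree is isomorphic to the subtrees of $k$ existing children. Then $T\preceq_jT'$ for all $j$.*

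We show by induction on strata, and on the rounds of bottom-up evaluation within a stratum, that both inputs yield the same $T$-facts. A rule instance that fires on $D[T]$ fires on $D[T']$ by the induction hypothesis.

Conversely, take an instance that derives a $T$-fact from $D[T']$. It avoids one of the $k+1$ isomorphic subtrees. If it does not avoid the new one, exchange the new one with an avoided one. This automorphism of $T'$ extends to $\mathbb T$, so it preserves $D[T']$ and every round of the evaluation. It fixes the head, which mentions neither subtree. We obtain an instance with the same head that involves only $T$-facts, and it fires on $D[T]$ by the induction hypothesis. This proves Claim A.

Define tree shapes $P_j\subset Q_j$ as follows.

- $P_1$ is a single node, and $Q_1$ is a node with one child.
- $P_{j+1}$ is a root above $k$ copies of $Q_j$.
- $Q_{j+1}$ is a root above $k$ copies of $Q_j$ and one copy of $P_j$.

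*Claim B. Suppose that the subtree of $T$ at some node has shape $P_j$, and $T'$ extends it to shape $Q_j$. Then $T\preceq_{j-1}T'$.*

The case $j=1$ is trivial. For $j+1$, the tree $T'$ adds a copy of $P_j$ to $T$. Let $T''$ extend this copy to $Q_j$. Then $T'\preceq_{j-1}T''$ by induction, and $T\preceq_jT''$ by Claim A. It follows that $T\preceq_{j-1}T'$. By $(*)$, facts of stratum $j$ carry over from $D[T]$ to $D[T']$, and from $D[T']$ to $D[T'']$. The first and last inputs yield the same $T$-facts, so $T\preceq_jT'$. This proves Claim B.

An induction on $j$ shows that a copy of $P_j$ is true exactly when its root is even, and that a copy of $Q_j$ is true exactly when its root is odd. Take trees $P\subset Q$ of shapes $P_h$ and $Q_h$. Both are $h$-trees, $P$ is true, and $Q$ is false. Claim B and $(*)$ finish the proof. ∎

## 6 Encoding Game Trees along Strong Attacks

**Lemma 4.** *Let $q$ have no strong cycle. Let $F\in q$ have depth $d$ and type $\tau\in\{2,3\}$, and put $h=2d+\tau-1$. There is an encoding $D$ such that, for every $h$-tree $T$, the set $D[T]$ is a database, and $q$ is certain in it if and only if $T$ is true.*

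*Proof.* Take $F_0,\dots,F_d=F$ from Lemma 2(a). All these atoms have mode $\mathsf i$. For $i<d$, put
$$V_{2i+1}=\mathsf{att}(F_i),\qquad V_{2i+2}=\mathsf{satt}(F_i).$$
If $\tau=3$, also put $V_{2d+1}=\mathsf{att}(F)$ and $V_{2d+2}=\mathsf{att}(F)\setminus\mathsf{vars}(F)$. These sets are nonempty, and by Lemma 1(c) they form a descending chain.

Let $\ell(v)$ be the number of them that contain the variable $v$. For an atom $G$, let $\ell(G)$ and $\kappa(G)$ be the maxima of $\ell$ over $\mathsf{vars}(G)$ and $\mathsf{key}(G)$, with $\max\emptyset=0$.

For each node $t$ of level $h$ in $\mathbb T$, define
$$\theta_t(v)=(v,\,t[\ell(v)]),$$
and put the facts $\theta_t(q)$ in $D$. If $\tau=2$, fix a non-key position witnessing the type of $F$. Add also the *dead fact* obtained from $\theta_t(F)$ by writing $(\star,t)$ in that position. This constant occurs only once in $D$, so no embedding uses a dead fact. Clearly $D$ is an encoding, and $\theta_t(G)\in D[T]$ if and only if $t[\ell(G)]\in T$.

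**The blocks.** Let $G\notin\{F_0,\dots,F_d\}$. If $\mathsf{vars}(G)$ meets $V_j$ with $j\le2d+1$, then so does $\mathsf{key}(G)$, by Lemma 1(a,b). So either $\kappa(G)=\ell(G)$, or $\kappa(G)=h-1$ and $\ell(G)=h$. In an $h$-tree, the key of a $G$-fact therefore determines the fact. In particular, $D[T]$ is a database.

Call $F_i$ a *choice atom* if $i<d$ or $\tau=3$. For a choice atom, $\kappa(F_i)=2i$ and $\ell(F_i)=2i+1$. Indeed, its key avoids $V_{2i+1}$ and, if $i>0$, meets $V_{2i}$ by Lemma 1(b). Its variables meet $V_{2i+1}$ and avoid $V_{2i+2}$. Since $2i\le h-2$, each node of level $2i$ has a child. Each such node thus has an $F_i$-block, with one fact per child.

If $\tau=2$, then $\kappa(F)=\ell(F)=2d=h-1$. Each node of that level has an $F$-block. It holds one ordinary fact and, if the node has a child, the dead fact of that child.

**Case that $T$ is true.** Given a repair, descend from the root through true nodes. At an even node of level at most $h-2$, move to the child selected by the repair. At an odd node, move to a true child.

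If $\tau=3$, we reach a node $t$ of level $h$, and $\theta_t$ is an embedding in the repair. If $\tau=2$, we reach a true node $u$ of level $2d$. It has no child in $T$, so its $F$-block is a singleton. Then $\theta_t$ is an embedding in the repair, for any child $t$ of $u$ in $\mathbb T$.

**Case that $T$ is false.** Take a repair that selects a false child at every false even node of level at most $2d$. For $\tau=2$ and level $2d$, this means selecting the dead fact.

Suppose that $\mu$ is an embedding in this repair. It maps each atom as some $\theta_t$ does. So $\mu(v)=(v,n(v))$ for a node $n(v)\in T$ of level $\ell(v)$, and variables in a common atom have their nodes on a common branch.

Let $u_i$ be the node of the block of $\mu(F_i)$. The root $u_0$ is false. Suppose that $u_i$ is false and $F_i$ is a choice atom. Then $\mu(F_i)$ corresponds to a false child $t_i$ of $u_i$. Every $v\in\mathsf{att}(F_i)$ has $\ell(v)\ge2i+1$. Induction along the definition of $\mathsf{att}(F_i)$ gives
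$$n(v)[2i+1]=t_i\quad\text{for all }v\in\mathsf{att}(F_i).$$
If $i<d$, apply this to a variable in $\mathsf{key}(F_{i+1})\cap V_{2i+2}$. It shows that $u_{i+1}$ is a child of the false odd node $t_i$, and is therefore false.

Hence $u_d$ is false. If $\tau=2$, then $\mu(F)$ is dead, which is impossible. If $\tau=3$, a variable in $V_{2d+2}$ supplies a child of $t_d$. This child is an even leaf, so $t_d$ is true, again a contradiction. ∎

A strong cycle can encode trees of any height.

**Lemma 5.** *Let $q$ have a strong cycle. There is an encoding $D$ such that, for every tree $T$ with at least two nodes, $D[T]$ is a database, and $q$ is certain in it if and only if $T$ is true.*

## 7 Traces and Minimal Repairs

Fix a query $q$ without strong cycles and a database $\mathbf{db}$. Let $q_0$ be the set of atoms of depth $0$. It is nonempty, as it includes every initial strong component. Put $X=\mathsf{vars}(q_0)$ and $q'=q\setminus q_0$.

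**Lemma 6.** *(a) No atom of $q'$ attacks a variable of $X$. (b) For every $F\in q_0$, $\mathsf{att}(F)\cap X\subseteq F^*$. (c) Every atom $G$ with $\mathsf{key}(G)\subseteq X$ belongs to $q_0$.*

A *trace* of a set of facts is the restriction to $X$ of an embedding of $q$ in that set. A repair is *minimal* if no repair has fewer traces. The next lemma says that changing a fact used by an embedding moves its trace but cannot destroy it.

**Lemma 7.** *Let $\theta$ be an embedding in a minimal repair $\mathbf r$, and let $F\in q$. Obtain $\mathbf r'$ by replacing $\theta(F)$ with another fact $B$ of its block. Then $\mathbf r'$ is minimal and has a trace $\beta$ that agrees with $\theta$ on $X\setminus\mathsf{att}(F)$ and, if $F\in q_0$, satisfies $\beta(F)=B$.*

**Definition 4.** Let $\Omega$ be the set of traces of $\mathbf{db}$. For $F\in q_0$ and $\alpha,\beta\in\Omega$, write $\alpha\sim_F\beta$ if they agree on $X\setminus\mathsf{att}(F)$. The *trace graph* is the undirected graph on $\Omega$ in which $\alpha$ and $\beta$ are adjacent if $\alpha\sim_F\beta$ for some $F\in q_0$.

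For a walk $W=\alpha_0,\dots,\alpha_n$ in this graph, $\mathsf{first}(W)$ is the following consistent set. For each block met by some $\alpha_i(q_0)$, it contains the fact of that block used by the earliest such $\alpha_i$.

**Lemma 8.** *Let $K$ be a connected component of the trace graph that contains a trace of a minimal repair. For every walk $W$ in $K$, some minimal repair includes $\mathsf{first}(W)$ and has the initial vertex of $W$ as a trace.*

A trace $\beta$ is *compatible* with a set $\mathbf b$ of facts if $\beta(q_0)\cup\mathbf b$ is consistent.

**Definition 5.** A trace $\alpha\in\Omega$ is *bad* if one of the following holds.

- **(B1)** $q'\ne\emptyset$, and $\alpha(q')$ is not certain in $\mathbf{db}$.
- **(B2)** There are an atom $F\in q_0$, a fact $B$ in the block of $\alpha(F)$, a walk $W$ starting at $\alpha$, and a set $\mathbf b\subseteq\mathsf{first}(W)$ such that:
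  - $\mathbf b$ has no $F$-fact and at most one fact of each other relation, and
  - no $\beta\in\Omega$ with $\beta\sim_F\alpha$ and $\beta(F)=B$ is compatible with $\mathbf b$.

It is *plainly bad* if it satisfies (B1), or satisfies (B2) with $\mathbf b=\emptyset$.

**Example 2.** For $\{R(\underline x,y),S(\underline y,x)\}$, the traces are the edges of a bipartite graph. A trace is plainly bad if one of its blocks has a fact without a join partner. Now suppose that $(a,b)$ and $(a,b')$ are consecutive edges of a cycle. Walking from $(a,b)$ the long way around, we first meet the $S$-block of $b'$ in a fact $S(\underline{b'},a')$ with $a'\ne a$. This fact and $B=R(\underline a,b')$ witness (B2).

**Lemma 9.** *The query $q$ is certain in $\mathbf{db}$ if and only if some component of the trace graph has no bad vertex. If the attack graph is acyclic, this is also equivalent to the existence of a trace with no plainly bad vertex within distance $|q_0|$.*

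*Proof.* **Necessity.** Suppose that $q$ is certain. Let $K$ be the component of a trace of a minimal repair. Let $\alpha\in K$, let $W$ start at $\alpha$, and take $\mathbf r$ from Lemma 8.

Consider $F$, $B$ and $\mathbf b\subseteq\mathsf{first}(W)$ satisfying the first item of (B2). If $B=\alpha(F)$, take $\beta=\alpha$. Otherwise take $\beta$ from Lemma 7. In both cases $\beta(q_0)$ and $\mathbf b$ lie in one repair. So (B2) fails.

For (B1), let $\mathbf s$ be any repair. Pick an embedding $\theta$ in $\mathbf r$ that extends $\alpha$. If $\theta(G)\notin\mathbf s$ for some $G\in q'$, replace this fact in $\mathbf r$ by the key-equal fact of $\mathbf s$, and repeat. By Lemmas 7 and 6(a), the repair stays minimal and keeps the trace $\alpha$. Each step brings it closer to $\mathbf s$. We therefore end with $\theta(q')\subseteq\mathbf s$, and (B1) fails.

**Sufficiency.** Let $K$ have no bad vertex, and let $\mathbf s$ be a repair. Among the walks that visit all of $K$, choose $W$ to maximize $|\mathsf{first}(W)\cap\mathbf s|$. Let $\alpha$ be its initial vertex. If $\alpha(q_0)\subseteq\mathbf s$, then $\mathbf s$ satisfies $q$, because (B1) fails.

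Suppose instead that $\alpha(F)\notin\mathbf s$ for some $F\in q_0$. Let $B\in\mathbf s$ be key-equal to $\alpha(F)$. List the atoms whose key variables lie in $F^*$ as $G_1=F,G_2,\dots,G_l$, so that
$$\mathsf{key}(G_i)\subseteq\mathsf{vars}(G_1)\cup\dots\cup\mathsf{vars}(G_{i-1})\quad\text{for }i\ge2.$$
They all belong to $q_0$, by Lemma 6(c). We construct traces $\beta_i\sim_F\alpha$ with $\beta_i(F)=B$ and $\beta_i(G_2),\dots,\beta_i(G_i)\in\mathsf{first}(W)$.

The failure of (B2) for $\mathbf b=\emptyset$ gives $\beta_1$. Suppose that $\beta_{i-1}$ is given. It lies in $K$, so $\mathsf{first}(W)$ has a fact $C$ in the block of $\beta_{i-1}(G_i)$. The failure of (B2) gives $\beta_i\sim_F\alpha$ with $\beta_i(F)=B$ that is compatible with
$$\{\beta_{i-1}(G_2),\dots,\beta_{i-1}(G_{i-1}),C\}.$$
The traces $\beta_i$ and $\beta_{i-1}$ agree on $G_1$. Whenever they agree on $G_1,\dots,G_{j-1}$, they agree on $\mathsf{key}(G_j)$. Compatibility thus forces, in turn, $\beta_i(G_j)=\beta_{i-1}(G_j)$ for $j<i$, and $\beta_i(G_i)=C$.

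Put $\beta=\beta_l$. Attacks on $q_0$ are weak, so $F$ attacks no atom $G\in q_0$ outside the list. For such atoms, $\beta(G)=\alpha(G)\in\mathsf{first}(W)$. Prepending $\beta$ to $W$ therefore changes $\mathsf{first}(W)$ only by replacing $\alpha(F)$ with $B$. This contradicts the choice of $W$.

**The acyclic case.** Necessity follows from the first part. Conversely, let $\alpha_0$ have no plainly bad vertex within distance $t=|q_0|$, and let $\mathbf s$ be a repair. List $q_0$ as $F_1,\dots,F_t$ so that no atom attacks an earlier one. Successively choose $\alpha_i\sim_{F_i}\alpha_{i-1}$ with $\alpha_i(F_i)\in\mathbf s$. Each step preserves the facts of earlier atoms. So $\alpha_t(q_0)\subseteq\mathbf s$, and $\mathbf s$ satisfies $q$ because (B1) fails for $\alpha_t$. ∎

## 8 Rewritings with the Fewest Strata

To test (B1), we treat the variables of $X$ as constants in $q'$. The resulting attack graph, depths and types do not depend on which constants are substituted. We write $\sigma(q')$ for the resulting value.

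**Lemma 10.** *If $q'\ne\emptyset$, then $q'$, with $X$ treated as constants, has no strong cycle, and $\sigma(q')\le\sigma(q)-2$.*

Fix $F\in q_0$ and a list $G_1,\dots,G_l$ of distinct atoms of $q_0\setminus\{F\}$, where $l\ge0$. Let $z=(\alpha,B,B_1,\dots,B_l)$ be a tuple of variables that represents a valuation of $X$, an $F$-fact, and one $G_i$-fact for each $i$. Let $\mathsf{Move}(z)$ state that some $\beta\in\Omega$ with $\beta\sim_F\alpha$ and $\beta(F)=B$ is compatible with $\{B_1,\dots,B_l\}$. There is one such predicate for each choice of $F$ and the list, and each is defined by a $\Sigma_1$-formula.

**Lemma 11.** *Suppose that each $\mathsf{Move}$ predicate and, if $q'\neq\emptyset$, the predicate "$\alpha(q')$ is certain" are quantifier-free or computed in earlier strata. Then one symmetric stratum computes the set $\mathsf{Spoiled}$ of traces whose component contains a bad vertex. Its predicates have arity at most $2|X|+\|q_0\|$.*

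*Proof of Theorem 3.* Item 1 follows from Lemmas 3 and 5, applied with every $h\ge2$.

For item 2, we may assume $\sigma(q)\ge2$. Suppose that the maximum in Definition 2 is attained by an atom of type $1$ and depth $d\ge1$. Then the atom $F_{d-1}$ of Lemma 2(a) has type $3$ and depth at least $d-1$, so it attains the maximum too. We can thus apply Lemma 4 with $h=\sigma(q)-1$. By Lemma 3, no program with at most $h$ strata is a consistent rewriting.

We prove item 3 by induction on the number of atoms. Variables treated as constants are passed as extra arguments to every derived predicate. Except in the first case below, the last stratum is the rule
$$\mathsf{Certain}\leftarrow q,\ \neg\mathsf{Spoiled}(X),$$
which is correct by Lemma 9.

**Case $q'=\emptyset$ and $\sigma(q)=1$.** In atoms of mode $\mathsf i$, every non-key position holds a variable that occurs only once. An embedding in the database can be turned into an embedding in any repair by changing these variables. So the rule $\mathsf{Certain}\leftarrow q$ suffices.

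**Case $q'=\emptyset$ and $\sigma(q)=2$.** Here $X=\mathsf{vars}(q)$, and $\mathsf{att}(F)\subseteq\mathsf{vars}(F)$ for all $F$. The only candidate for $\beta$ in $\mathsf{Move}(z)$ takes its values on $\mathsf{att}(F)$ from $B$ and its other values from $\alpha$. So $\mathsf{Move}$ is quantifier-free, and $\mathsf{Spoiled}$ goes in the first stratum.

**Case $q'=\emptyset$ and $\sigma(q)=3$.** Compute $\mathsf{Move}$ in the first stratum and $\mathsf{Spoiled}$ in the second.

**Case $q'\ne\emptyset$.** By Lemma 10 and induction, the certainty of $\alpha(q')$ is computed in at most $\sigma(q)-2$ strata. Add the rules for $\mathsf{Move}$ to the first of them. Then append the strata for $\mathsf{Spoiled}$ and $\mathsf{Certain}$.

If the attack graph is acyclic, so is that of $q'$ (see the proof of Lemma 10). In that case let $\mathsf{Spoiled}(\alpha)$ state instead that a plainly bad vertex lies within distance $|q_0|$ of $\alpha$. This is an existential condition over the database and the same earlier predicates, so it needs one stratum and no recursion.

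At each step of the induction, the extra arguments and $X$ are disjoint sets of variables of the original query. All arities are therefore at most $2|\mathsf{vars}(q)|+\|q\|\le3\|q\|$. ∎

**Corollary 1.** *If $q\in\mathsf{sjfBCQ}$ has an acyclic attack graph, then $\sigma(q)$ is the least $s\ge1$ such that an order-free $\Sigma_s$-sentence defines $\mathsf{CERTAINTY}(q)$.*

A query has the *key-join property* [15] if, for all atoms $F,G$, the set $\mathsf{vars}(F)\cap\mathsf{vars}(G)$ is empty, equals $\mathsf{key}(F)$ or $\mathsf{key}(G)$, or includes both. Such queries have no strong attacks [15, proof of Theorem 4], so all their atoms have depth $0$.

**Corollary 2.** *Every query in $\mathsf{sjfBCQ}$ with the key-join property has a symmetric consistent rewriting with at most three strata. For the key-join queries $C_k$ with $k\ge3$, three are necessary.*

## 9 The Arity of Recursion

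For a constant $c$, and with the indices of $x$ taken modulo $2m$, let
$$q_m=\{U_j(\underline c,z_j)\mid 0\le j<m\}\ \cup\ \{R_p(\underline{x_p,z_{p\bmod m}},x_{p+1})\mid 0\le p<2m\}.$$
The variable $z_j$ lies in $F^+$ for every atom $F\ne U_j$, so $U_j$ is unattacked. Each $R_p^*$ contains all variables, so attacks from $R_p$ are weak. Hence there is no strong cycle. Since $\|q_m\|=8m$, Theorem 2 shows that the arity bound of Theorem 3 is optimal in the worst case, up to a constant factor.

Each choice of $z_0,\dots,z_{m-1}$ selects a graph. The idea is that a recursion exploring this graph must remember all $m$ values as well as its position.

**The necklace.** Let $n$ be even. Take $n$ directed cycles of length $2m$, called *beads*. Bead $i$ has edges $\langle i,p\rangle\to\langle i,p+1\rangle$ for $p\in\mathbb Z_{2m}$, and this edge has *color* $p\bmod m$.

For $1\le i<n$, identify $\langle i,m\rangle$ with $\langle i+1,m\rangle$ if $i$ is odd, and $\langle i,0\rangle$ with $\langle i+1,0\rangle$ if $i$ is even. Call the shared vertex $J_i$, and put $J_0=\langle1,0\rangle$ and $J_n=\langle n,0\rangle$. These vertices are the *joints*. Bead $i$ consists of two *halves*, one leading from $J_{i-1}$ to $J_i$ and one leading back. Each half has one edge of each color.

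**The databases.** Let $H$ be the group of vectors in $\mathbb Z_2^n$ with coordinate sum $0$. We use two kinds of constants:

- *vertex constants* $(v,g)$, for a necklace vertex $v$ and $g\in\mathbb Z_2$;
- *parameters* $(j,\mathbf h)$ of color $j$, for $\mathbf h\in H$.

For a labeling $\lambda$ of the edges by $\mathbb Z_2$, the database $\mathbf{db}_\lambda$ contains, for all $\mathbf h\in H$:

- $U_j(\underline c,(j,\mathbf h))$ for each color $j$;
- $R_p\bigl(\underline{(v,g),(j,\mathbf h)},\,(w,g+h_i+\lambda(e))\bigr)$ for each $g$ and each edge $e$ of bead $i$ from $v=\langle i,p\rangle$ to $w=\langle i,p+1\rangle$, where $j=p\bmod m$;
- the *exits* $R_0(\underline{(J,1),(0,\mathbf h)},\bot)$ for $J\in\{J_0,J_n\}$, where $\bot$ is a new constant.

Let $\mathbf{db}_0$ have all labels $0$. For $1\le i\le n$, let $\mathbf{db}_i$ have label $1$ on exactly the two edges of color $0$ in bead $i$. All these databases have the same constants.

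**Lemma 12.** *The query $q_m$ is certain in $\mathbf{db}_0$, but not in $\mathbf{db}_i$ for $i\ge1$.*

The twist in bead $i$ can be moved in two ways. It can slide along the necklace, or it can jump by renaming the parameters of any one color.

**Lemma 13.** *Let $1\le i,i'\le n$.*

*(a) Some isomorphism $\mathbf{db}_i\to\mathbf{db}_{i'}$ moves only vertex constants on the beads from $i$ to $i'$ inclusive, and keeps each at its vertex.*

*(b) For each color $j$, some isomorphism $\mathbf{db}_i\to\mathbf{db}_{i'}$ moves only parameters of color $j$ and vertex constants on beads $i$ and $i'$.*

A tuple is *$\rho$-far from $i$* if it has no vertex constant on a bead $i'$ with $|i-i'|\le\rho$. A *view* $V$ assigns a relation of fixed arity to each of $\mathbf{db}_0,\dots,\mathbf{db}_n$, in a way preserved by the isomorphisms of Lemma 13. It is *$\rho$-stable* if, for all $i\ge1$, the relations $V(\mathbf{db}_0)$ and $V(\mathbf{db}_i)$ agree on all tuples that are $\rho$-far from $i$.

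**Lemma 14.** *Let $V$ be $\rho$-stable, and let $n>(m+1)(2\rho+2)$.*

*(a) The view $\exists y\,V(\vec x,y)$ is $(3\rho+2)$-stable.*

*(b) If $V$ has arity at most $m$, then $V$ is $0$-stable.*

*Proof of Theorem 2.* Take a program whose recursive predicates have arity at most $m$. Choose vertex constants and parameters distinct from its constants. Unfold the nonrecursive predicates. The goal, and one round of evaluation for each recursive predicate, are then first-order formulas over the database relations and the recursive predicates. Let $t$ bound their quantifier depth. Put $\rho=3^t-1$, and choose an even $n>(m+1)(2\rho+2)$.

Database relations and equality are $0$-stable, and Boolean combinations preserve stability. Suppose that the current values of all recursive predicates are $0$-stable. By Lemma 14(a), their values in the next round are $\rho$-stable. By Lemma 14(b), they are again $0$-stable.

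The initial values are empty, and each stratum reaches its fixpoint on all $n+1$ databases after finitely many rounds. So the final values are $0$-stable, and the goal is $\rho$-stable. As the goal is nullary, the program gives the same answer on $\mathbf{db}_0$ and $\mathbf{db}_1$. By Lemma 12, it is not a consistent rewriting for $q_m$. ∎

## 10 Conclusion

For every query in $\mathsf{sjfBCQ}$, we have determined whether $\mathsf{CERTAINTY}(q)$ is expressible in order-free stratified Datalog and, if so, with exactly how many strata. One symmetric program attains this number, and its arity is optimal in the worst case up to a constant factor.

Two questions about arity remain open. We do not know the least recursion arity for each individual query. Nor do we know whether Theorem 2 holds in the presence of an order.

## Appendix A: Proofs of Sections 3 and 4

*Proof of Lemma 1.* (a) The inclusion holds by definition. If $\mathsf{key}(G)$ avoided $\mathsf{att}(F)$, it would lie in $F^+$. Then $\mathsf{vars}(G)\subseteq F^+$, and $F$ would not attack $G$.

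(b) If $\mathsf{vars}(G)$ meets $\mathsf{satt}(F)$, then $F$ attacks $G$ and $\mathsf{vars}(G)\not\subseteq F^*$. Hence $\mathsf{key}(G)\not\subseteq F^*$, and the attack is strong. If the attack is strong, a key variable of $G$ lies outside $F^*\supseteq F^+$, and it belongs to $\mathsf{satt}(F)$ by (a). The remaining implication is trivial.

(c) The set $\mathsf{key}(F)$ avoids $\mathsf{att}(G)$. By (a), a closure step using an atom other than $G$ preserves this property. The computation of $F^+$ never uses $G$, because $\mathsf{key}(G)$ meets $\mathsf{att}(F)$. So $F^+$ avoids $\mathsf{att}(G)$.

Since $\mathsf{vars}(G)$ meets $\mathsf{att}(F)$, induction along the definition of $\mathsf{att}(G)$ now gives $\mathsf{att}(G)\subseteq\mathsf{att}(F)$. If the attack is strong, the computation of $F^*$ does not use $G$ either, so $F^*$ avoids $\mathsf{att}(G)$. The last assertion follows from (b). ∎

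*Proof of Lemma 2.* (a) Take a walk to $F$ with $d$ strong attacks, and let $F_0,\dots,F_{d-1}$ be their sources, in order. An atom strongly attacked by $F_i$ cannot attack $F_i$. Repeated use of Lemma 1(c) thus shows that $F_i$ strongly attacks every later atom of the walk.

(b) Let $F,G_1,\dots,G_l,F$ be a cycle whose first attack is strong. Let $G_i$ be the first of $G_1,\dots,G_l$ that attacks $F$. By Lemma 1(c), $F$ strongly attacks $G_1,\dots,G_i$. Take $G=G_i$. ∎

## Appendix B: Proofs of Section 6

*Proof of Lemma 5.* We adapt the valuations of the coNP-hardness proof in [14]. Take $F,G$ from Lemma 2(b). Both have mode $\mathsf i$. For nodes $x,y,z$, let $\theta_{xyz}(v)$ be the tuple $(v,x,y,z)$, with

- $x$ replaced by a blank unless $v\in\mathsf{att}(G)$;
- $y$ replaced by a blank unless $v\in\mathsf{att}(F)$;
- $z$ replaced by a blank unless $v\in\mathsf{satt}(F)$.

For every even node $u$ of $\mathbb T$, child $t$ of $u$, and child $w$ of $t$, put $\theta_{utw}(q)\cup\theta_{wtw}(q)$ in $D$. This is an encoding. Lemma 1(a,b) gives the blocks of $D[T]$.

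- For an atom other than $F$ and $G$, any of $x,y,z$ that appears in a fact appears in its key. Its relation is therefore consistent.
- The fact $f(x,y)=\theta_{xyz}(F)$ records exactly $x$ and $y$, and its key records exactly $x$. Each even node $x\in T$ has a block, with one fact $f(x,y)$ for each child or parent $y$ of $x$ in $T$.
- The fact $g(x,y,z)=\theta_{xyz}(G)$ records all three nodes, and its key records exactly $y$ and $z$. Each even node $w\in T$ with parent $t$ and grandparent $u$ has the block $\{g(u,t,w),g(w,t,w)\}$.

Suppose that $T$ is true, and let $\mathbf r$ be a repair. Consider a true even node $u$ such that $f(u,t)\in\mathbf r$ for a child $t$. The root is such a node. The node $t$ is true, so it has a true child $w$.

If $g(u,t,w)\in\mathbf r$, then $\theta_{utw}$ is an embedding. Otherwise $g(w,t,w)\in\mathbf r$. If also $f(w,t)\in\mathbf r$, then $\theta_{wtw}$ is an embedding. In the remaining case, $\mathbf r$ selects a child at $w$, and we continue from $w$. Since $T$ is finite, we find an embedding.

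Suppose that $T$ is false. Declare the root *active*. Each active node selects a false child, all of whose children are false and become active. Each inactive even node selects its parent. This fixes the $F$-facts of a repair. In the $G$-block of $w$, select $g(w,t,w)$ if $w$ is active, and $g(u,t,w)$ otherwise.

Let $\mu$ be an embedding in this repair. It maps each atom as some $\theta_{xyz}$ does. By induction along the definition of $\mathsf{att}$, all variables of $\mathsf{att}(F)$ receive the same $y$-component, and all variables of $\mathsf{att}(G)$ receive the same $x$-component. So $\mu(F)=f(x,t)$ and $\mu(G)=g(x,t,w)$ for some $x$ and some $w$ with parent $t$.

If $w$ is active, then $x=w$, although $w$ did not select its parent. If $w$ is inactive, then $x$ is its grandparent and selected its child $t$. Then $x$ is active, and so is $w$. Both cases are contradictory. ∎

## Appendix C: Proofs of Section 7

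*Proof of Lemma 6.* (a) Otherwise an atom of positive depth would attack an atom of depth $0$.

(b) No atom of $q_0$ is strongly attacked. By Lemma 1(b), $X$ avoids $\mathsf{satt}(F)$ for every $F\in q$.

(c) An atom of positive depth is strongly attacked by some $F$, by Lemma 2(a). Its key meets $\mathsf{satt}(F)$, and so is not included in $X$. ∎

*Proof of Lemma 7.* Put $A=\theta(F)$. Its block has two facts, so $F$ has mode $\mathsf i$. We first show an exchange property, which is symmetric in $\mathbf r$ and $\mathbf r'$:

> If $\eta$ is an embedding in $\mathbf r$ using $A$, and $\mu$ is an embedding in $\mathbf r'$ using $B$, then the valuation $\nu$ equal to $\mu$ on $\mathsf{att}(F)$ and to $\eta$ elsewhere is an embedding in $\mathbf r'$ using $B$.

Indeed, $\eta$ and $\mu$ agree on $\mathsf{key}(F)$ and map $q\setminus\{F\}$ into $\mathbf r\cap\mathbf r'$. They therefore agree on $F^+$. So $\nu$ agrees with $\mu$ on $F$ and, by Lemma 1(a), on every atom attacked by $F$. It agrees with $\eta$ on all other atoms.

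**Case $F\in q'$.** An embedding in $\mathbf r'$ that does not use $B$ is an embedding in $\mathbf r$. One that uses $B$ can be combined with $\theta$, by the exchange property, into an embedding in $\mathbf r$. The trace is unchanged, by Lemma 6(a). So every trace of $\mathbf r'$ is a trace of $\mathbf r$. By minimality, the two repairs have the same traces, and we take $\beta=\theta|_X$.

**Case $F\in q_0$.** Let $M$ be the set of traces of $\mathbf r$ using $A$, and $M'$ the set of traces of $\mathbf r'$ using $B$. The other traces of the two repairs coincide. By minimality, $|M'|\ge|M|\ge1$.

By the exchange property in both directions, $M$ and $M'$ have the same restrictions to $X\setminus\mathsf{att}(F)$. Members of $M$ agree on $X\cap F^*$, which includes $X\cap\mathsf{att}(F)$ by Lemma 6(b). So restriction is injective on $M$, and likewise on $M'$. Thus $|M|=|M'|$, the repair $\mathbf r'$ is minimal, and $M'$ contains the required $\beta$. ∎

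*Proof of Lemma 8.* We use the following claim.

> Let $\alpha$ be a trace of a minimal repair $\mathbf r$, and let $\beta\sim_F\alpha$. Then $\beta$ is a trace of a minimal repair that agrees with $\mathbf r$ on every block of a $q_0$-relation not met by $\beta(q_0)$.

The claim implies that every vertex of $K$ is a trace of a minimal repair, which settles walks of length $0$. If $W$ consists of $\beta$ followed by $W'$, then $\mathsf{first}(W)$ consists of $\beta(q_0)$ and the facts of $\mathsf{first}(W')$ in other blocks. So the lemma follows by induction on the length of $W$.

To prove the claim, extend $\beta$ to an embedding $\hat\beta$ in $\mathbf{db}$. Since $q$ is self-join-free, $\hat\beta(q)$ is consistent. Let $\mathbf s$ be the repair that includes $\hat\beta(q)$ and agrees with $\mathbf r$ on all other blocks.

We maintain a minimal repair and a trace $\gamma$ of it, starting from $\mathbf r$ and $\alpha$. Extend $\gamma$ to an embedding $\theta$ in the current repair. If $\theta(q)\subseteq\mathbf s$, stop. Otherwise pick $G$ with $\theta(G)\notin\mathbf s$, replace $\theta(G)$ by the key-equal fact of $\mathbf s$, and update $\gamma$ by Lemma 7.

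The current repair is always included in $\mathbf r\cup\mathbf s$, so the inserted fact is $\hat\beta(G)$. Each step brings the repair closer to $\mathbf s$, so the process stops. It remains to show that $\gamma=\beta$ at the end.

Let $S\subseteq q_0$ be the strong component of $F$ in the attack graph, and put $Y=\bigcup_{H\in S}\mathsf{att}(H)$. We maintain this invariant:

> $\gamma$ and $\beta$ agree on $X\setminus Y$, and on $\mathsf{key}(H)$ for some $H\in S$.

It holds initially with $H=F$. A step with $G\in q'$ leaves $\gamma$ unchanged. In a step with $G\in q_0$, we have $\gamma(G)\ne\beta(G)$, so $\mathsf{vars}(G)$ meets $Y$. There are two cases.

- If $G\in S$, the step changes $\gamma$ only on $\mathsf{att}(G)\subseteq Y$ and makes $\gamma(G)=\beta(G)$. The invariant holds with $H=G$.
- If $G\notin S$, then $G$ is attacked from $S$ and attacks no atom of $S$. So $\mathsf{att}(G)\subseteq Y$ by Lemma 1(c), and $\mathsf{att}(G)$ avoids $\mathsf{key}(H)$. The invariant holds with the same $H$.

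At the end, $\gamma$ and $\beta$ are traces of $\mathbf s$ that agree on $\mathsf{key}(H)$, and hence on $X\cap H^*$. Attacks within $S$ are weak, so $G^*=H^*$ for all $G\in S$. By Lemma 6(b), $X\cap Y\subseteq H^*$. Therefore $\gamma=\beta$. ∎

## Appendix D: Proofs of Section 8

*Proof of Lemma 10.* Atoms of $q_0$ contain only variables of $X$. So for $G\in q'$, the sets $G^+$ and $G^*$ computed in $q'$ include the corresponding sets computed in $q$, minus $X$. Consequently $\mathsf{att}(G)$ can only shrink. Every attack in $q'$ is an attack in $q$, and every strong attack in $q'$ is strong in $q$. In particular, $q'$ has no strong cycle.

A walk in $q'$ starts at an atom of positive depth in $q$, so in $q$ it can be prefixed by a walk with a strong attack. All depths therefore drop by at least $1$.

Types do not increase. For type $3$, this holds because $\mathsf{att}(G)$ shrinks. For type $2$, note that a position newly holding a constant previously held a variable that also occurs in $q_0$. ∎

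*Proof of Lemma 11.* We first restate the walk condition in (B2). Let $\mathbf b$ have at most one fact per relation. It is included in $\mathsf{first}(W)$ for some walk $W$ from $\alpha$ if and only if it can be listed as $B_1,\dots,B_l$ so that:

$(\dagger)$ For each $i$, there is a walk $W_i$ from $\alpha$ to a trace using $B_i$, all of whose vertices are compatible with $\{B_i,\dots,B_l\}$.

Given $W$, order the facts by their first occurrence and take prefixes of $W$. Conversely, traverse $W_1$ and return, then traverse $W_2$ and return, and so on. Up to the end of $W_i$, this walk is compatible with $B_i$, and it uses $B_i$. So $B_i$ is the first fact met in its block.

For each $F$ and list $G_1,\dots,G_l$, introduce predicates $\mathsf{Walk}_1,\dots,\mathsf{Walk}_l$. Recall that $z=(\alpha,B,B_1,\dots,B_l)$, and read $\mathsf{Walk}_{l+1}(z,\alpha)$ as $\mathsf{Spoiled}(\alpha)$. Let $\mathsf{Start}(z)$ abbreviate the conjunction of these conditions:

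- $\alpha\in\Omega$, and $B$ is in the block of $\alpha(F)$;
- $B_1,\dots,B_l\in\mathbf{db}$, and $\alpha$ is compatible with them;
- $\neg\mathsf{Move}(z)$.

Write $L\leftrightarrow L'\ [\varphi]$ for the two rules $L\leftarrow L',\varphi$ and $L'\leftarrow L,\varphi$. The stratum consists of the following rules, for $1\le i\le l$. The first is omitted if $q'=\emptyset$.
$$
\begin{array}{rcll}
\mathsf{Spoiled}(\alpha)&\leftarrow&\alpha\in\Omega,\ \neg(\alpha(q')\text{ is certain})\\
\mathsf{Walk}_1(z,\alpha)&\leftarrow&\mathsf{Start}(z)\\
\mathsf{Walk}_i(z,\gamma)&\leftrightarrow&\mathsf{Walk}_i(z,\beta)&[\beta,\gamma\text{ adjacent, both compatible with }B_i,\dots,B_l]\\
\mathsf{Walk}_{i+1}(z,\alpha)&\leftrightarrow&\mathsf{Walk}_i(z,\beta)&[\beta(G_i)=B_i]\\
\mathsf{Spoiled}(\gamma)&\leftrightarrow&\mathsf{Spoiled}(\beta)&[\beta,\gamma\text{ adjacent}]
\end{array}
$$
All side conditions are existential formulas over the database and earlier predicates. Putting them in disjunctive normal form gives finitely many ordinary rules. To make these safe, guard each variable by a database atom, in all possible ways, using the same guards in both rules of a pair. The stratum is symmetric and has the stated arity.

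By $(\dagger)$, the rules derive $\mathsf{Spoiled}$ for every bad trace, and then for its whole component.

Conversely, a derivation is a sequence of facts that begins with one of the first two rules. Consider its first fact of the form $\mathsf{Spoiled}(\alpha)$. If it comes from the first rule, then $\alpha$ satisfies (B1). Otherwise, $z$ is constant up to that point and satisfies $\mathsf{Start}(z)$. Before the derivation first passes from index $i$ to $i+1$, it can enter index $i$ only at the vertex $\alpha$. That first passage thus exhibits a walk $W_i$ as in $(\dagger)$, and $\alpha$ satisfies (B2).

Later steps either keep $\alpha$ as the first component of $z$ or move it along an edge. So every subsequent $\mathsf{Spoiled}$ fact concerns the same component. ∎

## Appendix E: Proofs of Section 9

*Proof of Lemma 12.* A repair selects one parameter $(j,\mathbf h^j)$ of each color, and its embeddings use only these parameters. View the $R_p$-facts with these parameters as directed edges between vertex constants and $\bot$.

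In bead $b$, either half adds $\varepsilon_b+\sum_jh^j_b$ to the bit $g$, where $\varepsilon_b$ is the sum of the labels on that half. Both halves add the same amount. The edges therefore form two disjoint copies of the necklace, plus the exits. Each $\mathbf h^j$ has coordinate sum $0$, so the copy containing $(J_0,g)$ contains $(J_n,g+\sum_b\varepsilon_b)$. A repair selects one outgoing edge at each vertex constant.

In $\mathbf{db}_0$, the copy containing $(J_0,0)$ has no exit. In that copy, $J_0$ selects bead $1$ and $J_n$ selects bead $n$. Take the least $b\ge1$ such that $J_b$ selects bead $b$. Then $J_{b-1}$ selects it too. The repair includes this whole bead, and so satisfies $q_m$.

In $\mathbf{db}_i$ with $i\ge1$, each copy has an exit at one end. Select that exit, and let every other joint of the copy select the bead leading toward it. All selected paths end in $\bot$. There is no closed walk, and hence no embedding. ∎

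*Proof of Lemma 13.* For a vertex $v\notin\{J_0,J_n\}$, *flipping* $v$ exchanges $(v,0)$ and $(v,1)$. This is an isomorphism onto the database in which $1$ is added to the label of every edge incident with $v$. Two labelings of a half with the same sum can be converted into each other by flipping its interior vertices. So it suffices to correct the sums on the halves. We may assume $i<i'$.

For (a), flip $J_i,\dots,J_{i'-1}$. This changes the sums on both halves of beads $i$ and $i'$, and on no others. Then flip interior vertices of beads $i,\dots,i'$ as needed.

For (b), replace each $(j,\mathbf h)$ by $(j,\mathbf h+\mathbf e_i+\mathbf e_{i'})$, where $\mathbf e_i$ and $\mathbf e_{i'}$ are unit vectors. This permutes the parameters of color $j$ and preserves the $U_j$-facts and the exits. It adds $1$ to the label of one edge in each half of beads $i$ and $i'$. Then flip interior vertices of these two beads as needed. ∎

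*Proof of Lemma 14.* (a) Let $\vec a$ be $(3\rho+2)$-far from $i$. Witnesses $y$ that are $\rho$-far from $i$ are the same in $\mathbf{db}_0$ and $\mathbf{db}_i$. Any other witness is a vertex constant at a vertex $v$ that lies only on beads within distance $\rho+1$ of $i$.

Since $n>4\rho+4$, one of $i\pm(2\rho+2)$ is a bead. Call it $i'$. Both $\vec a$ and the constants at $v$ are $\rho$-far from $i'$. The isomorphism of Lemma 13(a) fixes $\vec a$ and preserves vertices. So $\vec a$ has a witness at $v$ in $\mathbf{db}_i$ if and only if it has one in $\mathbf{db}_{i'}$. By stability, this holds if and only if it has one in $\mathbf{db}_0$.

(b) Let $\vec a$ be $0$-far from $i$. If it contains parameters of all $m$ colors, it has no vertex constant. It is then $\rho$-far from $i$, and stability applies.

Otherwise some color $j$ is missing. Each entry of $\vec a$ fails to be $\rho$-far from at most $2\rho+2$ beads, so $\vec a$ is $\rho$-far from some bead $i'$. The isomorphism of Lemma 13(b) for color $j$ fixes $\vec a$. Hence
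$$\vec a\in V(\mathbf{db}_i)\iff\vec a\in V(\mathbf{db}_{i'})\iff\vec a\in V(\mathbf{db}_0).\qquad∎$$
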